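# Two-Stage Optimization of Dynamic Thermal Rating Without Submodularity: A Sharp Exponent Under Bounded Hazard Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic thermal rating (DTR) can reduce the risk of cascading failure. Deciding where to place the sensors and when to operate them is a two-stage problem whose known guarantees rest on submodularity, a property that risk reduction lacks in general. We consider any Markov cascade with losses in $[0,1]$ in which a DTR lowers the failure hazard of its own line by at most a fixed factor $1+\beta$. Put $D=\beta-\ln(1+\beta)$. Suppose that $\ell$ sensors are placed, at most $k$ operate in each system state, and an additive error $\epsilon$ is allowed, with $\ln(\ell/\epsilon)=o(k)$. We prove that only $e^{(1+o(1))kD}$ lines matter, however large the grid. A randomized algorithm finds them and returns an $\epsilon$-optimal plan in time $e^{(1+o(1))k\ell D}$ times a fixed polynomial in the numbers of lines and states. It allows the Braess paradox and service life limits. The constant $D$ is optimal for this class of cascades. This is unconditional for the numbers of lines and of simulations. For running time it holds at inverse polynomial error under the randomized Strong Exponential Time Hypothesis.

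## I. Introduction

A cascading failure can turn a few line outages into a blackout. Dynamic thermal rating (DTR) is an inexpensive countermeasure, since a monitored line can carry more power before it trips. However, sensors wear out with use, and strengthening one line may raise the risk of the whole system, which is a form of the Braess paradox.

For these reasons Long et al. [1] proposed a two-stage model. The first stage places DTRs, and the second selects those that operate in each system state. Exhaustive search over placements of $\ell$ sensors on $n$ lines takes about $n^\ell$ steps. Their aim was to avoid this growth while keeping a performance guarantee.

They used two-stage submodular optimization, introduced in [2]. In that theory, replacement greedy achieves the ratio $(1-e^{-2})/2$ for monotone submodular sub-functions [3], and $1/(2e)$ is known for nonnegative non-monotone ones [4]. Further guarantees cover a subclass of monotone submodular functions [5]. The submodularity proof for the total objective in [1] assumes that the risk of a state is a product of one factor per line.

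The weight of a single failure chain has this product form, but the risk is a sum over chains. Its reduction already fails to be submodular on two lines (Section II-B), so these guarantees do not apply to it. Other studies rank critical lines from outage data and find in experiments that upgrading a few can reduce risk substantially [6], [7]. We know of no earlier theorem showing that few lines suffice for general cascades.

This paper replaces submodularity by a condition on the device: a DTR lowers the failure hazard of its line by at most a fixed factor $1+\beta$. The failure model of [1] satisfies it. Let losses lie in $[0,1]$, let there be $m$ states with at most $k\le\ell$ sensors operating in each, and let $\epsilon$ be the additive error. Write
$$D=\beta-\ln(1+\beta),\qquad L=\ln(2\ell/\epsilon),\qquad \Lambda=kD+c_\beta\big(\sqrt{kL}+L\big),\tag{1}$$
where $c_\beta$ is a large enough constant depending only on $\beta$. Our results are as follows.

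1) There is a set of at most $e^\Lambda$ lines such that removing all other sensors from any plan changes its value by at most $\epsilon/2$. The bound does not depend on $n$, $m$ or the length of the cascades (Theorem 2).

2) A randomized algorithm finds an $\epsilon$-optimal plan, with service life limits, in time $e^{\ell\Lambda}\mathrm{poly}(n,m)$. It simulates at most $e^\Lambda\ln^2(2nm)$ cascades per state (Theorem 3).

3) For the numbers of lines and of simulations, $D$ cannot be replaced by a smaller constant (Theorem 4). Under the randomized Strong Exponential Time Hypothesis (SETH), the same holds for running time, already for $\ell=O(k)$ and $\epsilon=k^{-3}$ (Theorem 5).

4) At a small fixed error, the one-stage problem takes time $2^{O(k\log k)}\mathrm{poly}(n,m)$. The two-stage problem with $\ell=k$ needs $2^{\Omega(k^2)}$ under the randomized Gap Exponential Time Hypothesis (Gap-ETH) (Theorems 5 and 6).

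Unlike the guarantees in [2]–[5], ours is additive and its cost is exponential in the sensor budgets. The lower bounds use artificial failure rules, which are not derived from power flow equations.

## II. Preliminaries

### A. Failure chains and dynamic thermal rating

Fix a system state and a set $T\subseteq[n]$ of lines with an operating DTR. A failure chain is an increasing sequence $FG_0\subseteq FG_1\subseteq\cdots$ of sets of failed lines. Given the history $h$, each working line $v$ fails independently in the next generation, with probability $\varphi_v(h)$ if $v\notin T$ and $\varphi'_v(h)$ if $v\in T$. The chain stops when no new line fails, and it incurs a loss $Y\in[0,1]$.

The loss is an arbitrary function of the chain. The law of $FG_0$ and the functions $\varphi_v,\varphi_v',Y$ may depend on the state but not on $T$. This is also the setting of the sampling weights in [1], [8].

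**Definition 1.** The hazards of a line are $\lambda=-\ln(1-\varphi_v(h))$ and $\lambda'=-\ln(1-\varphi'_v(h))$, with values in $[0,\infty]$. The cascade is *$\beta$-bounded* if, for every state, line and history,
$$\lambda'\le\lambda\le(1+\beta)\lambda'.$$

Throughout, $\beta>0$ is fixed and known, all cascades are $\beta$-bounded, and hidden constants may depend on $\beta$.

In [1], a line with normalized flow $x\ge0$ fails with probability
$$p_{\min}+(p_{\max}-p_{\min})\,\sigma(\mu(x-1)),\qquad \sigma(z)=1/(1+e^{-z}),$$
where $\mu>0$. A DTR replaces $x$ by $x/\alpha$, where $\alpha\ge1$ is the rating gain.

**Lemma 1.** This model is $\beta$-bounded whenever $1+\beta\ge\alpha^{\mu+1}$.

**Proof:** We may assume $x>0$ and $c=p_{\max}-p_{\min}>0$. Put $z=\mu(x-1)$. Then $d\lambda/dz=\sigma(z)g(z)$, where
$$g=\frac{c(1-\sigma)}{1-p_{\max}+c(1-\sigma)}$$
is nonincreasing in $z$. Integrating from $-\infty$ gives $\lambda\ge g(z)\ln(1+e^z)$. Both $\sigma(z)$ and $z\sigma(z)$ are at most $\ln(1+e^z)$, so
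$$0\le\frac{d\ln\lambda}{d\ln x}\le\frac{(z+\mu)\sigma(z)}{\ln(1+e^z)}\le\mu+1.$$
Now integrate between $\ln(x/\alpha)$ and $\ln x$. $\square$

### B. Two-stage placement and operation

Let $R_i(T)$ be the expected loss in state $i\in[m]$, and let $f_i(T)=R_i(\emptyset)-R_i(T)$ be the risk mitigation. A *plan* is a placement $S$ with schedules $T_1,\dots,T_m\subseteq S$. The problem is
$$\max\ \frac1m\sum_{i=1}^m f_i(T_i)\quad\text{s.t.}\quad |S|\le\ell,\quad |T_i|\le k_i\ \ \forall i,\quad |\{i:v\in T_i\}|\le\tau_v\ \ \forall v.\tag{2}$$
Here $k_i\le k\le\ell$, and the integer $\tau_v\ge0$ limits the use of a sensor to protect its service life. With $\tau_v=m$ these are the constraints of [1]. We omit the Braess indicator added to the objective there, since $f_i$ already counts any increase in expected loss.

The function $f_i$ may be non-monotone or negative, and it need not be submodular. For example, let two lines each fail with probability $p_0$ without DTR and $p_1<p_0$ with it, and let the loss indicate that at least one fails. Then
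$$f(\{1,2\})-f(\{1\})-f(\{2\})=(p_0-p_1)^2>0.$$

For $0<\epsilon\le1/2$, an algorithm *solves (2) to error $\epsilon$* if, with probability at least $2/3$, it returns a feasible plan of value at least $\mathrm{OPT}-\epsilon$. It may sample $FG_0$ and evaluate $\varphi_v,\varphi'_v$ and $Y$. We count these calls, arithmetic operations and random draws at unit cost.

### C. Tools and complexity hypotheses

Besides the Hoeffding, Chernoff and Bernstein inequalities, we use Bessel's inequality. It states that orthogonal variables $g_j$ with $\mathbb Eg_j^2\le H$ satisfy $\sum_j(\mathbb E[Zg_j])^2\le H\,\mathbb EZ^2$.

**Lemma 2.** ([9, Lemma 1]) If $E_1,\dots,E_j$ are independent exponential variables of mean one and $x>0$, then
$$\Pr\Big[\sum_{a=1}^j(E_a-1)>\sqrt{2jx}+x\Big]\le e^{-x}.$$

Two hypotheses are used, only in Theorem 5. Both concern bounded-error randomized algorithms on formulas with $\nu$ variables.

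*SETH* [10]: for each $\gamma>0$ there is a width $w$ such that $w$-SAT cannot be decided in time $O(2^{(1-\gamma)\nu})$. By sparsification [11], one may assume $O(\nu)$ clauses.

*Gap-ETH*, due to Dinur and to Manurangsi and Raghavendra (see [12]): for some $c>0$, time $O(2^{c\nu})$ does not suffice to distinguish satisfiable 3-CNF formulas with $O(\nu)$ clauses from those in which every assignment violates at least $c\nu$ clauses. By the linear-size reduction of [13], one may assume that each variable occurs a bounded number of times.

Several ideas below come from other fields. Exponential thresholds are Sellke's construction for epidemics [14], and the role of relative entropy in importance sampling is established in [15]. Finding influential coordinates by random restrictions and correlations is a method from junta testing [16]; see also [17]. Our lower bounds combine Verdú's signaling scheme for capacity per unit cost [18] with the variable grouping of [19].

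## III. Threshold-Based Risk Mitigation Model

### A. Modeling by independent thresholds

The effect of a DTR varies with the history. We first show that it can still be represented by rescaling one random variable.

Under the law $\mathbb P_T$, let $\xi_1,\dots,\xi_n$ be independent exponential *thresholds*, with mean $1+\beta$ on $T$ and mean one elsewhere. We write $\mathbb P,\mathbb E$ for the case $T=\emptyset$.

**Lemma 3.** For each state $i$ there is a function $Z_i(\xi,\omega)\in[0,1]$, computed by one simulation, such that $R_i(T)=\mathbb E_TZ_i$ for every $T$. Here $\omega$ is independent of $\xi$, and neither $Z_i$ nor the law of $\omega$ depends on $T$.

**Proof:** For finite hazards, set
$$\lambda_1=\frac{(1+\beta)(\lambda-\lambda')}{\beta},\qquad \lambda_0=\frac{(1+\beta)\lambda'-\lambda}{\beta}.$$
For infinite hazards, set $\lambda_1=0$ and $\lambda_0=\infty$. These numbers are nonnegative and satisfy
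$$\lambda_0+\lambda_1=\lambda,\qquad \lambda_0+\lambda_1/(1+\beta)=\lambda'.$$

Give line $v$ the initial reserve $\xi_v$. In each generation, subtract the current $\lambda_1$ from the reserve of each working line. The line fails if its reserve becomes negative, or if an independent coin with probability $1-e^{-\lambda_0}$ comes up. Let $\omega$ contain $FG_0$ and the randomness for these coins, and let $Z_i$ be the resulting loss.

We claim that, given the history, the reserves of the working lines are independent exponentials with their original means. This holds initially. If it holds before a generation, the lines survive that generation independently, with probability $e^{-\lambda'}$ on $T$ and $e^{-\lambda}$ elsewhere. Memorylessness then gives the claim for the survivors. Thus the chain has the required law. $\square$

### B. Sampling weights

The density of $\mathbb P_T$ with respect to $\mathbb P$ is
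$$W_T=\prod_{v\in T}w(\xi_v),\qquad w(s)=\frac{e^{\beta s/(1+\beta)}}{1+\beta}.$$
Fix
$$\eta=\frac{\epsilon}{32k},\qquad H=\eta^{-\beta},\qquad B=kD+\beta\Big(\sqrt{2k\ln(1/\eta)}+\ln(1/\eta)\Big).$$

**Lemma 4.** If $|T|\le k$, then $\mathbb P_T[W_T>e^B]\le\eta$. Consequently, every event $\mathcal E$ satisfies
$$\mathbb P[\mathcal E]\ge e^{-B}\big(\mathbb P_T[\mathcal E]-\eta\big).\tag{3}$$

**Proof:** We have $\ln W_T=|T|D+\beta\sum_{v\in T}(\xi_v/(1+\beta)-1)$, so Lemma 2 gives the first claim. For the second, use $\mathbb P_T[\mathcal E,\ W_T\le e^B]\le e^B\,\mathbb P[\mathcal E]$. $\square$

In particular, $D=\mathbb E_{\{v\}}\ln w(\xi_v)$ is the relative entropy that one DTR contributes.

For each state, draw a database of $\lceil3e^B\eta^{-2}\ln(12m(n+1)^k)\rceil$ simulations under $\mathbb P$. Let $\widehat R_i(T)$ be the database average of $Z_iW_T\mathbf 1\{W_T\le e^B\}$, capped at one.

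**Lemma 5.** With probability at least $5/6$, we have $|\widehat R_i(T)-R_i(T)|\le2\eta$ for all $i$ and all $|T|\le k$.

**Proof:** By Lemma 4, the bias before capping is at most $\eta$. Each summand lies in $[0,e^B]$ and has mean at most one, so its variance is at most $e^B$. For $M$ samples, Bernstein's inequality bounds the probability of a deviation above $\eta$ by $2\exp(-M\eta^2/(3e^B))$. Take a union bound over the at most $m(n+1)^k$ pairs $(i,T)$. Capping does not increase the error. $\square$

The weight $w$ has infinite variance when $\beta\ge1$, so we also use a truncation. Put
$$\tilde w(s)=w(s)\mathbf 1\{s\le(1+\beta)\ln(1/\eta)\},\qquad \psi_v=\tilde w(\xi_v)-(1-\eta).$$
Then $0\le\tilde w\le H$ and $\mathbb E\tilde w(\xi_v)=1-\eta$. Hence under $\mathbb P$ the $\psi_v$ are independent, and
$$\mathbb E\psi_v=0,\qquad|\psi_v|\le H,\qquad\mathbb E\psi_v^2\le H.\tag{4}$$

## IV. Critical Lines for Risk Mitigation

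### A. Critical lines of a single system state

**Definition 2.** Line $v$ is *critical* for state $i$ if $|f_i(T\cup\{v\})-f_i(T)|\ge7\eta$ for some $T$ with $|T|<k$ and $v\notin T$.

A critical line may have no effect by itself, and its partners $T$ are unknown. The following *screening round* detects it without searching for them.

1. Put each line in a set $A$ independently with probability $1/k$. Draw the thresholds outside $A$ under $\mathbb P$ and freeze them.
2. Run $\lceil2H^2\eta^{-2}\ln(4n)\rceil$ simulations, each with a fresh $\omega$ and fresh mean-one thresholds in $A$. For $v\in A$, let $\hat u_v$ be the average of $Z_i\psi_v$.
3. Report the lines with $|\hat u_v|\ge3\eta$ if there are at most $H/(4\eta^2)$ of them. Otherwise report nothing.

The idea is that the frozen thresholds of the partners are sometimes large by chance, as if their DTRs were operating.

**Lemma 6.** A round reports any given critical line with probability at least $\rho=\eta e^{-B}/(6k)$.

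**Proof:** Let $v$ be critical with partners $T$. The event that $v\in A$ and $T\cap A=\emptyset$ has probability at least $k^{-1}(1-1/k)^{k-1}\ge1/(3k)$. Fix such an $A$. For $v'\in A$, define the following function of the frozen thresholds:
$$u_{v'}=\mathbb E[Z_i\psi_{v'}\mid \xi_{[n]\setminus A}].$$
It is a difference of two numbers in $[0,1]$, so $|u_{v'}|\le1$. By (4) and Bessel's inequality,
$$\sum_{v'\in A}u_{v'}^2\le H.\tag{5}$$

Since $W_T$ depends only on frozen thresholds,
$$R_i(T\cup\{v\})-R_i(T)=\mathbb E[W_Tu_v]+\mathbb E\big[W_TZ_i\,(w-\tilde w)(\xi_v)\big]-\eta\,\mathbb E[W_TZ_i].$$
The middle term and $\eta\,\mathbb E[W_TZ_i]$ both lie in $[0,\eta]$. Therefore $|\mathbb E_Tu_v|\ge6\eta$, which implies $\mathbb P_T[|u_v|\ge4\eta]\ge2\eta$. By (3),
$$\mathbb P[|u_v|\ge4\eta]\ge\eta e^{-B}.$$

Fix frozen thresholds with $|u_v|\ge4\eta$. By Hoeffding's inequality, with probability at least $1/2$ every $\hat u_{v'}$ is within $\eta$ of $u_{v'}$. In that case $|\hat u_v|\ge3\eta$. Moreover, every line with $|\hat u_{v'}|\ge3\eta$ has $|u_{v'}|\ge2\eta$, and by (5) there are at most $H/(4\eta^2)$ such lines. Thus $v$ is reported. Multiplying the three probabilities proves the lemma. $\square$

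Run $N_1=\lceil8\rho^{-1}\ln(6nm)\rceil$ independent rounds for state $i$. Let $J_i$ be the set of lines reported at least $\rho N_1/2$ times.

**Theorem 1.** The set $J_i$ always has at most
$$K=3k\,\eta^{-3-2\beta}\exp\Big(kD+\beta\sqrt{2k\ln(1/\eta)}\Big)$$
elements. With probability at least $5/6$, every $J_i$ contains all critical lines of its state. In particular, each state has at most $K$ critical lines.

**Proof:** There are at most $N_1H/(4\eta^2)$ reports, so $|J_i|\le H/(2\rho\eta^2)=K$. By Lemma 6 and the Chernoff bound, a critical line is missed with probability at most $e^{-\rho N_1/8}\le1/(6nm)$. Take a union bound over lines and states. $\square$

The polynomial factor in $K$ is large. For small budgets, the next bound is more informative.

**Observation 1.** Suppose $\beta<1$. Let $I_v$ be the largest value of $|f_i(T\cup\{v\})-f_i(T)|$ over $|T|<k$. Then
$$\sum_v I_v^2\le\frac{k\beta^2}{4(1-\beta^2)^k}.$$

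**Proof:** Choose a maximizer $T_v\not\ni v$ and put $g_v=W_{T_v}(w(\xi_v)-1)$. Then $I_v=|\mathbb E[(Z_i-\frac12)g_v]|$. Since $\mathbb Ew(\xi_v)^2=1/(1-\beta^2)$, we have $\mathbb Eg_v^2\le\beta^2/(1-\beta^2)^k$.

If $v'\notin T_v\cup\{v\}$, integrating over $\xi_{v'}$ gives $\mathbb E[g_vg_{v'}]=0$. So each row of the Gram matrix has at most $k$ nonzero entries, and its largest eigenvalue is at most $k\beta^2/(1-\beta^2)^k$. The sum $\sum_vI_v^2$ is at most this eigenvalue times $\mathbb E(Z_i-\frac12)^2\le\frac14$. $\square$

For example, let $\beta=1/4$ and $k=4$. In a grid of any size, at most 202 lines can change the risk of a given state by $0.02$ or more.

### B. Critical lines for both stages

Different states may have different critical lines. Define
$$J=\{v:\ v\in J_i\text{ for more than }\epsilon m/(4\ell)\text{ states }i\}.\tag{6}$$

**Theorem 2.** We have $|J|\le4\ell K/\epsilon\le e^\Lambda$. On the event of Theorem 1, intersecting the placement and schedules of any feasible plan with $J$ preserves feasibility and changes the value by at most $\epsilon/2$.

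**Proof:** The size bound follows from $\sum_i|J_i|\le mK$ and $\ln(1/\eta)=O(L)$. Removing sensors preserves all constraints in (2).

Each line of $S\setminus J$ lies in at most $\epsilon m/(4\ell)$ of the sets $J_i$. Hence $J_i$ meets $S\setminus J$ for at most $\epsilon m/4$ states, and in each of these the risk changes by at most one.

In every other state, no line of $T_i\setminus J$ is critical. Removing these lines one at a time changes the risk by at most $7k\eta\le\epsilon/4$. Averaging over the states finishes the proof. $\square$

## V. Critical Line Solving Algorithm

### A. Algorithm design

Once $J$ is known, its subsets can be enumerated. The remaining difficulty is that the service life limits couple the states.

**Lemma 7.** Given $S$ with $|S|\le\ell$ and the numbers $\widehat R_i(T)\in[0,1]$, one can find feasible schedules that minimize $\frac1m\sum_i\widehat R_i(T_i)$ to within $\epsilon/4$ in time $e^{O(\ell L)}\mathrm{poly}(m)$.

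**Proof:** If $m\le4\ell/\epsilon$, process the states in order by dynamic programming, recording how often each sensor has been used. There are at most $(m+1)^\ell$ usage vectors and $2^\ell$ choices per state, and the result is exact.

Otherwise, introduce a variable $x_{i,T}\ge0$ for each $T\subseteq S$ with $|T|\le k_i$. Minimize $\frac1m\sum_{i,T}\widehat R_i(T)x_{i,T}$ subject to
$$\sum_Tx_{i,T}=1\quad(i\in[m]),\qquad\sum_i\sum_{T\ni v}x_{i,T}\le\tau_v\quad(v\in S).$$
An optimal vertex has at most $m+\ell$ positive variables, so at most $\ell$ states have more than one. Give those states the empty schedule and keep the other schedules. This is feasible and adds at most $\ell/m<\epsilon/4$ to the objective. $\square$

> **Algorithm 1: Critical line search**
>
> **Input:** the failure rules and losses, the constraints in (2), $\beta$ and $\epsilon$.
>
> 1. Run the screening rounds for each state and form $J$ by (6).
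> 2. Draw the databases of Section III-B.
> 3. For each $S\subseteq J$ with $|S|\le\ell$, compute schedules by Lemma 7.
> 4. Return the plan with the smallest estimated average risk.

### B. Performance analysis

**Theorem 3.** For every $\beta$-bounded cascade with losses in $[0,1]$, Algorithm 1 solves (2) to error $\epsilon$. It takes time $e^{\ell\Lambda}\mathrm{poly}(n,m)$ and uses at most $e^\Lambda\ln^2(2nm)$ simulations per state. The degree of the polynomial is an absolute constant.

**Proof:** With probability at least $2/3$, the events of Lemma 5 and Theorem 1 both hold. Restricting an optimal plan to $J$ loses at most $\epsilon/2$. Comparing plans by their estimated risks loses at most $4\eta\le\epsilon/8$. Lemma 7 loses at most $\epsilon/4$. The total is less than $\epsilon$.

The screening rounds and the database together use $e^B(k/\epsilon)^{O(1)}\ln^2(2nm)$ simulations per state, and $B=kD+O(\sqrt{kL}+L)$.

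There are at most $(1+4\ell K/\epsilon)^\ell$ placements. For each one, computing the estimates and the schedules costs $e^Be^{O(\ell L)}\mathrm{poly}(n,m)$. Since $k\le\ell$, we have $B=O(\ell L)$. The time bound follows from (1). $\square$

**Corollary 1.** If $k\to\infty$ and $\ln(\ell/\epsilon)=o(k)$, the running time is $e^{(1+o(1))k\ell D}\mathrm{poly}(n,m)$. If a positive lower bound $F_0$ on OPT is known, then for any $\zeta\in(0,1/2]$ the choice $\epsilon=\zeta F_0$ gives the approximation ratio $1-\zeta$.

**Proof:** Substitute into (1) and Theorem 3. $\square$

## VI. Worst-Case Studies

We now show that $D$ cannot be improved. No instance in this section has service life limits, and hidden constants may also depend on a parameter $\gamma\in(0,1)$.

### A. A test grid

The grid starts with no failures. It has $d$ clock lines, each of which fails exactly in the generation after all its predecessors have failed, regardless of DTR. All other lines are *ordinary*. While some clock line works, an ordinary line fails in each generation with probability $p_0$ without DTR and $p_1<p_0$ with it. Afterwards nothing fails.

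These rules depend only on the current set of failed lines. They are $\beta$-bounded if $1-p_0\ge(1-p_1)^{1+\beta}$. The failure times $X_v\in\{1,\dots,d,\infty\}$ of ordinary lines are independent, with law $\pi_0$ without DTR and $\pi_1$ with it. By the chain rule, the relative entropy of $\pi_1$ with respect to $\pi_0$ is
$$D'=\big(1-(1-p_1)^d\big)\Big(\ln\frac{p_1}{p_0}+\frac{1-p_1}{p_1}\ln\frac{1-p_1}{1-p_0}\Big).$$

Call a line *early* if $X_v\le\lceil1/p_1\rceil$. Let $\theta$ and $\theta-\Delta$ be the probabilities of this event without and with DTR.

Set $1-p_0=(1-p_1)^{1+\beta}$, and let first $d\to\infty$ and then $p_1\to0$. Then $D'\to D$ and $\Delta\to e^{-1}-e^{-1-\beta}$. By continuity, for each $\gamma$ we can fix $d$ and rational $p_0,p_1$ such that the grid is $\beta$-bounded and
$$D'>(1-\gamma)D,\qquad\Delta\ge\Delta_0:=(e^{-1}-e^{-1-\beta})/2.$$
Write $\phi_v=\pi_1(X_v)/\pi_0(X_v)$. This variable is bounded, and it has mean one without DTR.

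The next lemma shows that a schedule can write an address into the failure times.

**Lemma 8.** For each $\gamma$ there are an integer $q$ and a constant $c>0$ with the following property. For all large $k$ and every $N\le e^{(1-\gamma)kD}$, there are a pool of $qk$ ordinary lines, subsets $\Gamma_1,\dots,\Gamma_N$ of the pool of size less than $k$, and a decoder that reads the pool's failure times. If the operating DTRs in the pool are exactly $\Gamma_a$, the decoder returns $a$ with probability at least $1-e^{-ck}$. The construction takes time $2^{O(k)}$, and decoding takes time $\mathrm{poly}(N,k)$.

**Proof:** Fix a small $\zeta>0$ and then a large integer $r$. Call a bundle of $r$ lines *lit* if the product of its $\phi_v$ is at least $e^{(1-\zeta)rD'}$. With all its DTRs on, a bundle is lit with probability at least $1-\zeta/2$, by the law of large numbers. With all off, it is lit with probability at most $e^{-(1-\zeta)rD'}$, by Markov's inequality.

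Put $q=\lfloor(\zeta/2)e^{(1-\zeta)rD'}\rfloor$. A *digit* consists of $q$ disjoint bundles. Write a value by operating the corresponding bundle, and read it as the first lit bundle, or arbitrarily if none is lit. The error probability is at most $\zeta$. Use $s=\lfloor(k-1)/r\rfloor$ disjoint digits, and pad the pool to $qk$ lines.

Greedily choose words in $[q]^s$ at pairwise Hamming distance more than $4\zeta s$. Each choice excludes at most $2^sq^{4\zeta s}$ words. So the logarithm of the number chosen is at least $s((1-4\zeta)\ln q-\ln2)$. As $r\to\infty$,
$$\frac{(1-4\zeta)\ln q-\ln2}{r}\to(1-4\zeta)(1-\zeta)D',$$
and this limit exceeds $(1-\gamma)D$ for small $\zeta$. Hence we can keep $N$ words. Let $\Gamma_a$ be the lines that write the $a$-th word.

Decoding to the nearest word succeeds unless more than $2\zeta s$ digits are wrong. By Hoeffding's inequality, this has probability at most $e^{-2\zeta^2s}$. $\square$

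Add ordinary *target* lines $v_1,\dots,v_N$ outside the pool. For a set $G$ of targets, define a system state as follows. Let $\hat a$ be the decoded address. If $v_{\hat a}\in G$, the loss is the indicator that $v_{\hat a}$ is early. Otherwise the loss is $\theta$. Since the targets are independent of the pool, the mitigation in this state is
$$f_G(T)=\Delta\cdot\Pr\nolimits_T[v_{\hat a}\in G\cap T].\tag{7}$$
Thus $f_G\le\Delta$, and $f_G(T)=0$ if $T$ misses $G$. If $v_a\in G$, then $f_G(\Gamma_a\cup\{v_a\})\ge\Delta(1-e^{-ck})$.

### B. Numbers of critical lines and simulations

**Theorem 4.** For each $\gamma\in(0,1)$ and all large $k$, the following hold for $\beta$-bounded cascades with one state and $\ell=k$.

(a) There is an instance in which every set $J$ satisfying $|f(T)-f(T\cap J)|\le\Delta_0/2$ for all $|T|\le k$ has at least $\lfloor e^{(1-\gamma)kD}\rfloor$ elements.

(b) Every algorithm that accesses the loss as a black box and solves (2) to error $1/2$ needs at least $e^{(1-\gamma)kD}$ loss evaluations on some instance with $n=k^3+O(1)$. This holds even if it chooses the chains to be evaluated.

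**Proof:** (a) Use (7) with $N=\lfloor e^{(1-\gamma)kD}\rfloor$ and with $G$ the set of all targets. If $v_a\notin J$, the schedule $T=\Gamma_a\cup\{v_a\}$ has $f(T)>\Delta_0/2$ and $f(T\cap J)=0$.

(b) Take $k^3$ ordinary lines, and fix $D''$ with $(1-\gamma)D<D''<D'$. For a set $U$ of $k$ ordinary lines, let $Y_U=0$ if
$$k^{-3}\sum_v\phi_v\le1+1/k\qquad\text{and}\qquad\prod_{v\in U}\phi_v\ge e^{kD''},$$
and let $Y_U=1$ otherwise.

Under schedule $U$, the average has mean $1+O(k^{-2})$ and variance $O(k^{-3})$. By Chebyshev's inequality and the law of large numbers, both conditions hold with probability $1-o(1)$. Under the empty schedule, the second condition has probability at most $e^{-kD''}$. Hence $\mathrm{OPT}=1-o(1)$.

Now choose $U$ uniformly. For a fixed chain satisfying the first condition, Maclaurin's inequality bounds the mean of $\prod_{v\in U}\phi_v$ by $(1+1/k)^k\le e$. So every fixed chain has $Y_U=0$ with probability at most $\delta=e^{1-kD''}$.

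Consider an algorithm limited to $Q$ evaluations, fix its randomness, and run it with the constant loss one. Call its output schedule $T$. With probability at least $1-Q\delta$, it behaves identically on $Y_U$. The value of $T$ is at most $\Pr_T[Y_U=0]$, whose mean over $U$ is at most $\delta$. This value therefore reaches $1/4$ with probability at most $4\delta$. Success requires $(Q+4)\delta\ge2/3$, which gives the claim. $\square$

### C. Running time

**Theorem 5.** The following hold for $\beta$-bounded cascades whose failure rules and losses are given explicitly and are computable in polynomial time.

(a) Assume randomized SETH. For each $\gamma\in(0,1)$ there is an integer $C$ such that no algorithm solves (2) in time $e^{(1-\gamma)k\ell D}\mathrm{poly}(n,m)$, even for $\ell=Ck$ and $\epsilon=k^{-3}$.

(b) Assume randomized Gap-ETH. There are constants $\epsilon_0,c_0>0$ such that no algorithm solves (2) to error $\epsilon_0$ in time $2^{c_0k^2}\mathrm{poly}(n,m)$, even for $\ell=k$.

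**Proof:** *Construction.* Apply Lemma 8 with $\gamma/4$. Choose an integer $C\ge4q/\gamma$ and put
$$\ell=Ck,\qquad t=(C-q)k,\qquad b=\lfloor(1-\gamma/2)kD/\ln2\rfloor.$$
Given a CNF formula $\Phi$ with $\nu$ variables and $O(\nu)$ clauses, take the least $k$ with $tb\ge\nu$. Then $tb=(1+o(1))\nu$ and $k=\Theta(\sqrt\nu)$.

Add unused variables and split the variables into $t$ groups of size $b$. Create one target for each assignment to each group. For large $k$, the $t2^b$ targets are few enough for Lemma 8.

Partition the ordinary lines into $\ell=t+qk$ *classes*. The targets of one group form a class, and each pool line is a class by itself. Create the following states, each with an associated set $G$.

- For each target class $G$, take $b$ copies of the state (7).
- For each pool class $G=\{v\}$, take $b$ states whose loss indicates that $v$ is early. Their mitigation is $\Delta\mathbf 1\{v\in T\}$.
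- For each clause, take the state (7), where $G$ consists of the targets whose partial assignments satisfy the clause.

There are $m=O(k^2)$ states. The size of the instance and its construction time are $2^{O(k)}=2^{o(\nu)}$.

Let $u(S)$ count the states whose set $G$ misses $S$. Whatever the operation budget, a plan with placement $S$ has value at most $\Delta(1-u(S)/m)$.

*Satisfiable formulas.* Place DTRs on the pool and on the $t$ targets given by a satisfying assignment. This shows $\mathrm{OPT}\ge\Delta(1-e^{-ck})$. So the placement of every $\epsilon$-optimal plan satisfies
$$u(S)\le m\,(e^{-ck}+\epsilon/\Delta).\tag{8}$$

*Unsatisfiable formulas.* Suppose every assignment violates at least $V$ clauses, and each variable occurs in at most $h\ge1$ clauses. Let $S$ miss $g$ classes. Since $|S|\le\ell$, it meets at most $g$ classes more than once.

Read an assignment from the target classes that $S$ meets exactly once, and complete it arbitrarily. If a violated clause has its set $G$ met by $S$, then it contains a variable of a group whose class is met more than once. There are at most $gbh$ such clauses. Therefore
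$$u(S)\ge gb+\max\{0,V-gbh\}\ge V/h.\tag{9}$$

*Part (a).* For $\epsilon=k^{-3}$ and large $k$, the right side of (8) is below one. So testing whether the returned placement has $u(S)=0$ decides satisfiability. Also $t\ge(1-\gamma/4)\ell$, which gives $\nu\ln2\ge(1-3\gamma/4)k\ell D$ for large $k$. The assumed algorithm would therefore decide $\Phi$ in time $2^{(1-\gamma/4)\nu+o(\nu)}$, for every fixed clause width and density. This contradicts SETH.

*Part (b).* Use the construction with $\gamma=1/2$ on a Gap-ETH formula with bounded occurrences. In the unsatisfiable case, (9) gives $u(S)=\Omega(m)$. A small constant $\epsilon_0$ thus separates (8) from (9). Both bounds remain valid when the operation budget is raised to $\ell$. Since $\ell^2=O(\nu)$, a running time of $2^{c_0\ell^2}\mathrm{poly}(n,m)$ with small $c_0$ contradicts Gap-ETH. $\square$

For the parameters in part (a), Corollary 1 gives time $e^{(1+o(1))k\ell D}\mathrm{poly}(n,m)$. The upper and lower exponents therefore have the same leading constant.

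### D. Comparison with one-stage optimization

In the one-stage model of [1], every placed sensor always operates. That is, $T_i=S$ for all $i$ and $|S|\le k$, with no service life limits.

**Theorem 6.** For $\beta$-bounded cascades with losses in $[0,1]$, the one-stage problem can be solved to error $\epsilon$ in time $(k/\epsilon)^{O(k)}\mathrm{poly}(n,m)$.

The proof is in the Appendix. Under randomized Gap-ETH, Theorems 3, 5(b) and 6 show that the freedom to switch sensors off raises the exponent at small fixed error from $O(k\log k)$ to $\Theta(k^2)$.

## VII. Conclusion

A bound on the hazard reduction of each sensor is enough to optimize DTR placement and operation to any additive error, with fixed polynomial dependence on the grid size. The resulting algorithm allows Braess effects and service life limits. One constant, $D=\beta-\ln(1+\beta)$, gives the worst-case exponent for the number of critical lines and for the number of simulations. Under randomized SETH it also gives the exponent of the running time at inverse polynomial error.

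At fixed error, we have determined the time exponent only up to a constant factor. The lower-order terms have not been optimized, and the algorithm has not been tested numerically. It remains open whether the power flow equations permit a smaller exponent.

## Appendix

***Proof of Theorem 6***

Include a uniformly random state in $\omega$, and write $Z$ and $R$ for the resulting loss and risk. The function $1+\psi_v=\tilde w(\xi_v)+\eta$ is a probability density at total variation distance at most $\eta$ from $w(\xi_v)$. Hence
$$\tilde R(T)=\mathbb E\Big[Z\prod_{v\in T}(1+\psi_v)\Big]$$
is within $k\eta$ of $R(T)$ for $|T|\le k$. Let $T^*$ minimize $\tilde R(T)+\eta|T|$ over these sets. Then $R(T^*)$ exceeds the minimum risk by at most $3k\eta$.

*Heavy extensions.* For disjoint sets $A,C$ put
$$Z_A=\mathbb E\Big[Z\prod_{v\in A}(1+\psi_v)\ \Big|\ \xi_{[n]\setminus A}\Big]\in[0,1],\qquad\psi_C=\prod_{v\in C}\psi_v.$$
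Call a nonempty $C$ *heavy for $A$* if $|\mathbb E[Z_A\psi_C]|\ge\eta(2k)^{-|C|}$. For $A\subsetneq T^*$, the choice of $T^*$ gives
$$\eta\le\tilde R(A)-\tilde R(T^*)\le\sum_{\emptyset\ne C\subseteq T^*\setminus A}|\mathbb E[Z_A\psi_C]|.$$
Since $(1+\frac1{2k})^k-1<1$, some subset of $T^*\setminus A$ is heavy for $A$. Thus $T^*$ can be reached from $\emptyset$ by adding heavy sets.

*Listing heavy sets.* We use the prefix search of Goldreich and Levin [20] and of Kushilevitz and Mansour [21]. Fix $A$ and $1\le j\le k-|A|$. For $C\subseteq[r]\setminus A$ with $|C|\le j$, define
$$V_r(C)=\mathbb E\Big[\big(\mathbb E[Z_A\psi_C\mid\xi_{r+1},\dots,\xi_n]\big)^2\Big].$$
Bessel's inequality gives $\sum_CV_r(C)\le H^j$. If $C\subseteq[n]$ is heavy and has size $j$, the Cauchy–Schwarz inequality gives
$$V_r(C\cap[r])\ge\kappa:=\eta^2(2k)^{-2j}H^{-j}\qquad\text{for every }r.$$

Start with the list $\{\emptyset\}$. At step $r=1,\dots,n$, consider each listed $C$, and also $C\cup\{r\}$ if $r\notin A$ and $|C|<j$. Estimate $V_r$ for these sets to within $\kappa/3$, and keep those with estimate at least $2\kappa/3$. If the estimates are accurate, every heavy set of size $j$ appears in the final list. Each list has at most $3H^j/\kappa\le\Xi^j$ members, where $\Xi=12k^2H^2/\eta^2$. Abort if a list is longer.

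To estimate $V_r(C)$, take two copies of $Z\psi_C\prod_{v\in A}(1+\psi_v)$ that share the thresholds $\xi_v$ with $v>r$ and $v\notin A$, and are otherwise independent. Their product has mean $V_r(C)$ and absolute value at most $(2H)^{2k}$.

*The search.* Starting from $\emptyset$, branch over all sizes $j$ and all listed sets of size $j$, until the total size would exceed $k$. There are $2^k$ sequences of positive sizes with sum at most $k$, so at most $(2\Xi)^k$ sets are reached. The search makes $(k/\epsilon)^{O(k)}n$ estimates. By Hoeffding's inequality, $(k/\epsilon)^{O(k)}\ln(2n)$ samples for each make them all accurate with probability at least $5/6$. In that case $T^*$ is reached.

Return the reached set with the smallest estimated average risk from Lemma 5. With probability at least $2/3$, its error is at most $3k\eta+4\eta<\epsilon$. $\square$
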